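# Few Facets in Argumentation: The Complexity of Fixed Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A facet of an argumentation framework is an argument on which two extensions disagree. Fichte et al. proved that deciding whether there are at most $k$ facets is $\Pi_2^P$-complete under preferred, semi-stable and stage semantics. We show that all three problems drop into $\Theta_2^P$ when $k$ is fixed, and that they then behave differently. The stage problem is equivalent to Unique SAT, and the semi-stable problem to Unique Maximum Clique. The case $k=0$ classifies the uniqueness problem for these two semantics.

Our main lower bound concerns preferred semantics with fixed $k\ge2$ and semi-stable semantics with any fixed $k$. On $n$ arguments, $\log_2 n+O(1)$ NP queries suffice in polynomial time, while $(1-\varepsilon)\log_2 n$ do not, unless the polynomial hierarchy collapses. For preferred semantics, this holds even for telling two facets from three in a framework with exactly two extensions. Finally, when $k$ is part of the input, deciding whether there are exactly $k$ facets is $\mathrm{DP}_2$-complete for all three semantics. This answers the question left open by Fichte et al.

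## 1 Introduction

An abstract argumentation framework [2] can support several coherent positions, called extensions. Fichte et al. [1] measure their disagreement by the number of *facets*, the arguments that are accepted credulously but not skeptically. They classify the problems of comparing this number with an input threshold $k$, and obtain identical bounds for preferred, semi-stable and stage semantics.

Their second-level reductions use a threshold that grows with the framework. A user who asks whether a debate is almost settled has a small threshold in mind. We determine how far the upper bounds improve in that case. Example 1 shows why some difficulty remains.

**Example 1.** Let $a$ and $b$ attack each other. Let $b$ and $t$ attack $v$, and let $v$ attack itself and $z$. The preferred extensions are $\{a,t,z\}$ and $\{b,t,z\}$, so there are two facets. If $t$ also attacks itself, they are $\{a\}$ and $\{b,z\}$, and there are three facets.

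Thus, making an argument acceptable can remove a facet as well as create one. We repeat this effect so that the count switches between two and three almost linearly often, and prove that so many switches are expensive to follow.

**Contributions.**

1. For every fixed $k$, we prove upper bounds for six semantics, and completeness in all cases except preferred semantics with $k\ge 2$ (Table 1).
2. For that case and for semi-stable semantics, we show that the optimal number of NP queries is $(1\pm o(1))\log_2 n$, assuming $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. Stage semantics needs at most two queries.
3. We study growing thresholds. The exponent of the two-query algorithm must grow with $k$, under a circuit hypothesis for Clique. The problems stay in $\Delta_2^P$ for $k=O(\log n)$. For $k\le n^\varepsilon$, the exact problem is $\mathrm{DP}_2$-complete under preferred, semi-stable and stage semantics.

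| Semantics | No facet | At most $k$, fixed $k\ge2$ | Exactly $k$, fixed $k\ge2$ | Exactly $k$, input $k$ |
|---|---|---|---|---|
| adm, comp | coNP | coNP | coNP | DP [1] |
| stab | coNP | coNP | US | DP [1] |
| stag | US | US | US | $\mathrm{DP}_2$ |
| pref | coNP [3] | in UO ★ | in UO ★ | $\mathrm{DP}_2$ |
| semi | UO ★ | UO ★ | UO ★ | $\mathrm{DP}_2$ |

*Table 1: Results of Theorems 5, 7, 9 and 13. Entries without "in" denote completeness. US and UO are the classes of Unique SAT and Unique Maximum Clique. A star marks the query bound of Contribution 2. "At least $k+1$" is the complement of "at most $k$".*

**Related Work.** If extensions exist, having no facet means having exactly one extension. Dvořák [3] studied this uniqueness problem; see also [4]. It is coNP-complete for preferred semantics. For semi-stable and stage semantics, the best earlier upper bound known to us is $\Theta_2^P$, without matching hardness. Dunne [5] used unique satisfiability for lower bounds on ideal semantics. Fichte, Hecher, Mahmood and Wang [6] prove $\mathrm{DP}_2$-completeness results for a different measure, the largest distance between two extensions. Our formula gadgets adapt those of [7, 8, 9].

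Relative to suitable oracles, Unique SAT is not DP-complete [10] and Unique Maximum Clique is not $\Theta_2^P$-complete [11]. This is why we use the classes US and UO. Query lower bounds from a non-collapsing hierarchy go back to Kadin [12], and Chang, Kadin and Rohatgi [13] treated Unique SAT. We need such a bound for many formulas that are *all* promised to have at most one model, since a second model would create extra facets. Our proof combines Krentel's view of oracle answers as an optimum [14] with minimax and sampling, as in Nisan's proof of the hard-core lemma [15].

## 2 Preliminaries

**Complexity Classes.** Completeness refers to deterministic polynomial-time many-one reductions, and logarithms are binary. We write $\Delta_2^P=\mathrm P^{\mathrm{NP}}$, and $\Theta_2^P$ for its restriction to logarithmically many queries. The class $\mathrm{DP}_i$ consists of the intersections of a $\Sigma_i^P$ language with a $\Pi_i^P$ language, and $\mathrm{DP}=\mathrm{DP}_1$. If $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, the polynomial hierarchy collapses [17].

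A language is in US if some nondeterministic polynomial-time machine has exactly one accepting path precisely on its members. Unique SAT is US-complete, and $\mathrm{US}\subseteq\mathrm{DP}$ [10].

We put a language $L$ in UO ("unique optimum") if there are a polynomial $p$ and a polynomial-time function $\mathrm{val}(x,w)\in\{0,\dots,p(|x|)\}$, for $w\in\{0,1\}^{p(|x|)}$, such that $x\in L$ iff $\mathrm{val}(x,\cdot)$ has exactly one maximizer. The usual consistency graph [18] gives a complete problem.

**Lemma 2.** *Deciding whether a graph has exactly one maximum clique is UO-complete.*

*Proof.* Membership is immediate. For hardness, put $p=p(|x|)$ and take a circuit of fan-in two with input $w$ and outputs $y_i=[\mathrm{val}(x,w)\ge i]$ for $1\le i\le p$. Let it have $N$ nodes, including the inputs. For every node and every locally correct assignment to it and its predecessors, create $p+1$ vertices labelled with that assignment. Add one vertex labelled $y_i=1$ for each $i$, and join vertices with compatible labels.

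The computation on $w$ gives a clique of size $(p+1)N+\mathrm{val}(x,w)$. A clique with no vertex for some node is smaller. Every other clique lies within the clique of exactly one $w$. Hence maximum cliques correspond bijectively to maximizers. ∎

**Abstract Argumentation.** A framework is a finite directed graph $F=(A,R)$ of arguments and attacks, and $n=|A|$. The *range* $S^+$ of $S\subseteq A$ consists of $S$ and the arguments it attacks. The set $S$ *defends* $a$ if it attacks every attacker of $a$, and is *conflict-free* if it attacks none of its members. A conflict-free set is

- *admissible* (adm) if it defends its members;
- *complete* (comp) if it defends exactly its members;
- *stable* (stab) if its range is $A$;
- *preferred* (pref) if it is an inclusion-maximal admissible set;
- *semi-stable* (semi) if it is admissible and has inclusion-maximal range among admissible sets;
- *stage* (stag) if it has inclusion-maximal range among conflict-free sets.

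Let $\sigma(F)$ be the family of $\sigma$-extensions. The facets of a family of sets are the elements lying in some but not all of its members, and $f_\sigma(F)$ counts the facets of $\sigma(F)$. For fixed $k$, the problems $\mathrm{AtMost}^k_\sigma$ and $\mathrm{Exact}^k_\sigma$ ask whether $f_\sigma(F)\le k$ and whether $f_\sigma(F)=k$. Without the superscript, $k$ is part of the input.

We use the following elementary facts.

- Only stable extensions can fail to exist. If they exist, they coincide with the semi-stable and the stage extensions.
- The extensions of a disjoint union $F\sqcup F'$ are the unions of an extension of each part. Facet counts therefore add when both parts have extensions.
- An extension is determined by the facets it contains, so $|\sigma(F)|\le 2^{f_\sigma(F)}$.
- Stage extensions are maximal conflict-free sets, and stable and semi-stable extensions are preferred. Thus the extensions under stab, pref, semi and stag form an antichain, and $f_\sigma(F)\ne1$.

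We exclude the trivial problem $\mathrm{Exact}^1_\sigma$ for these four semantics from all statements.

## 3 A Fixed Number of Facets

We prove upper bounds in Section 3.1, completeness in Section 3.2, and the query lower bound in Section 3.3.

### 3.1 Facets from a Single Extension

Fix $k$, and let $K$ be $\{0,\dots,k\}$ or $\{k\}$. We want to decide whether $f_\sigma(F)\in K$.

Each semantics selects the $\prec$-maximal members of a family of *candidates* that is recognizable in polynomial time:

| Semantics | Candidates | $S\prec T$ | Rank of $S$ |
|---|---|---|---|
| adm, comp, stab | the extensions | never | $0$ |
| pref | admissible sets | $S\subsetneq T$ | $\lvert S\rvert$ |
| semi | admissible sets | $S^+\subsetneq T^+$ | $\lvert S^+\rvert$ |
| stag | conflict-free sets | $S^+\subsetneq T^+$ | $\lvert S^+\rvert$ |

Every candidate is an extension or lies below one. Candidates of maximum rank are extensions.

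For a candidate $E$, let $B(E)$ be the family of candidates $S$ with $|S\triangle E|\le k$. It can be listed in polynomial time. Call $E$ *good* if the family of $\prec$-maximal members of $B(E)$ has a number of facets in $K$. An *escape* from $E$ is a candidate outside $B(E)$ that lies below no member of $B(E)$. Both notions can be checked in polynomial time.

**Lemma 3.** *Let $E\in\sigma(F)$. Then $f_\sigma(F)\in K$ iff $E$ is good and has no escape.*

*Proof.* An extension outside $B(E)$ is an escape. Conversely, if $\sigma(F)\subseteq B(E)$, then every candidate outside $B(E)$ lies below a member of $B(E)$. So $E$ has no escape iff $\sigma(F)\subseteq B(E)$. In that case, the maximal members of $B(E)$ are exactly the extensions, and $E$ is good iff $f_\sigma(F)\in K$. Finally, extensions differ only in facets, so $f_\sigma(F)\in K$ implies $\sigma(F)\subseteq B(E)$. ∎

It remains to obtain one extension. For stage semantics with few facets, the range of one can be found without any oracle.

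**Lemma 4.** *For fixed $k$, one can compute in polynomial time a set $Z\subseteq A$ such that*

1. *every conflict-free $E$ with $Z\subseteq E^+$ is a stage extension, and*
2. *such an $E$ exists if $f_{\rm stag}(F)\le k$.*

*Proof.* Call a set *coverable* if it lies in the range of a conflict-free set. A coverable set of size $j$ is covered by a conflict-free set of size at most $j$. Call a set *locally coverable* if all its subsets of size at most $2^k$ are coverable. This property is closed under subsets and can be tested in time $n^{O(2^k)}$. Compute an inclusion-maximal locally coverable set $Z$ greedily.

Every range of a conflict-free set is locally coverable, so none properly contains $Z$. This proves (1).

For (2), suppose that $f_{\rm stag}(F)\le k$ and $Z$ is not coverable. For each of the at most $2^k$ stage extensions, choose an element of $Z$ outside its range. The chosen elements form a coverable set. They therefore lie in the range of one stage extension, a contradiction. ∎

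**Theorem 5.** *For fixed $k$, deciding $f_\sigma(F)\in K$ is*

1. *in coNP for adm and comp;*
2. *in US for stag, and for stab if $0\notin K$;*
3. *in UO for pref and semi, and solvable in polynomial time with $\lceil\log(n+1)\rceil+1$ NP queries.*

*Proof.* For (1), apply Lemma 3 to the least complete extension, which is admissible and computable in polynomial time.

For the other cases, associate the following *tickets* with a family $\mathcal A$ of candidates:

- one ticket for each $E\in\mathcal A$ that is lexicographically first in $\mathcal A\cap B(E)$;
- two tickets for each $E\in\mathcal A$ that is not good;
- two tickets for each pair of an $E\in\mathcal A$ and an escape from $E$.

Encode tickets as distinct strings of one polynomial length. They are recognizable in polynomial time if $\mathcal A$ is.

Suppose $\emptyset\ne\mathcal A\subseteq\sigma(F)$. If $f_\sigma(F)\in K$, then $\mathcal A\subseteq B(E)$ for every $E\in\mathcal A$, and Lemma 3 leaves exactly one ticket. Otherwise, Lemma 3 gives at least two.

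For (2), let $\mathcal A$ consist of the sets $E$ of Lemma 4, or of the stable extensions. In both cases $\mathcal A\subseteq\sigma(F)$, and $\mathcal A$ is nonempty on positive instances. An instance is therefore positive iff it has exactly one ticket.

For (3), let $\mathcal A_\rho$ be the family of candidates of rank $\rho$. Give its tickets value $\rho+1$, and give strings that are not tickets value $0$. The maximizers are the tickets for the maximum rank, which proves membership in UO. Alternatively, find the maximum rank by binary search. Then ask whether some candidate of that rank is not good or has an escape. ∎

### 3.2 Completeness Results

We assume that CNF formulas have at least one variable and no empty clause. We identify an assignment with its set of true literals.

Given $\varphi$, add the clause $x\lor\neg x$ for every variable $x$. The framework $G(\varphi)$ has an argument for every literal, an argument $t$, a self-attacking argument $g$, and a self-attacking argument for every clause $C$. The other attacks are
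$$x\leftrightarrow\neg x,\qquad \ell\to C\ \ (\ell\in C),\qquad C\to t,\qquad t\to g,\qquad g\to\ell\ \ (\text{all literals }\ell).$$
For a set $W$ of literals, $G(\varphi,W)$ additionally has, for each $\ell\in W$, a self-attacking *marker* attacked by $\ell$.

**Lemma 6.** *The nonempty admissible sets of $G(\varphi,W)$ are the sets $\theta\cup\{t\}$ with $\theta\models\varphi$. In $G(\varphi)$ they are exactly the stable extensions. In $G(\varphi,W)$, such a set is semi-stable iff $\theta\cap W$ is inclusion-maximal among models.*

*Proof.* A literal needs $t$ as its defender against $g$. Defending $t$ requires a consistent set of literals meeting every clause, which is a total model. Conversely, $\theta\cup\{t\}$ is conflict-free and attacks every other argument except the markers of $W\setminus\theta$. Markers attack only themselves. ∎

We also need padding frameworks $P_k$. Let $P_0$ be empty. Let $P_1$ consist of two mutually attacking arguments, one of which attacks itself. For $k\ge2$, let $P_k$ have arguments $b,a_1,\dots,a_{k-1}$ and attacks $b\leftrightarrow a_i$. Then $f_\sigma(P_k)=k$, except that $f_\sigma(P_1)=0$ for the four semantics that never have exactly one facet. Consequently, on frameworks with an extension, $F\mapsto F\sqcup P_k$ reduces the question $f_\sigma(F)=0$ to both $\mathrm{AtMost}^k_\sigma$ and $\mathrm{Exact}^k_\sigma$.

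**Theorem 7.** *Fix $k\ge0$.*

1. *$\mathrm{AtMost}^k_\sigma$ and $\mathrm{Exact}^k_\sigma$ are coNP-complete for adm and comp, US-complete for stag, and UO-complete for semi.*
2. *$\mathrm{AtMost}^k_{\rm stab}$ is coNP-complete, and $\mathrm{Exact}^k_{\rm stab}$ is US-complete if $k\ge2$.*
3. *$\mathrm{AtMost}^k_{\rm pref}$ is coNP-complete if $k\le1$.*

*Proof.* Most memberships follow from Theorem 5. Having more than $k$ stable facets is witnessed by $2(k+1)$ extensions. Having two preferred extensions is equivalent to having two admissible sets whose union is not conflict-free. We turn to hardness.

*Admissible and complete.* The empty set is complete in $G(\varphi)$, as every argument is attacked. By Lemma 6, there is no facet iff $\varphi$ is unsatisfiable. Add $P_k$.

*The coNP cases for stable and preferred.* For a fresh variable $y$, write $\psi=(\varphi\lor y)\land\bigwedge_x(\neg y\lor x)$ in CNF, where $x$ ranges over the variables of $\varphi$. It has exactly one more model than $\varphi$. So $G(\psi)$ has an extension, and has no facet iff $\varphi$ is unsatisfiable. Add $P_k$.

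*Stable, exactly $k\ge2$.* The framework $G(\varphi)\sqcup P_k$ has $0$, exactly $k$, or more than $k$ facets when $\varphi$ has no, one, or several models, respectively.

*Stage.* If $\varphi$ is satisfiable, the stage extensions of $G(\varphi)$ correspond to its models. Suppose it is unsatisfiable. Each argument lies in the range of a conflict-free singleton, and thus in the range of some stage extension. A unique stage extension would therefore be stable, which is impossible. Hence there is no facet iff $\varphi$ has exactly one model. Add $P_k$.

*Semi-stable.* Encode the circuit from Lemma 2 as a CNF formula $\varphi$ with one variable per node. Its models correspond bijectively to the inputs $w$. By Lemma 6, the semi-stable extensions of $G(\varphi,\{y_1,\dots,y_p\})$ correspond bijectively to the maximizers. Add $P_k$. ∎

### 3.3 Two Facets versus Three

We first prove a general lemma about promise problems. Let $X_0,X_1\subseteq\{0,1\}^s$ be disjoint and nonempty. A *staircase of height $j$* is a tuple in $X_1^j\times X_0^{m-j}$, where $0\le j\le m$.

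**Lemma 8.** *Suppose a randomized algorithm outputs the parity of the height of every staircase with probability at least $2/3$, using time $T\ge ms$ and at most $q$ adaptive SAT queries. If $m\ge18\cdot2^q$, then a nondeterministic circuit of size $O(T^c)$ accepts all of $X_0$ and rejects all of $X_1$. Here $c$ is an absolute constant.*

*Proof.* Clock the algorithm and add dummy queries, so that it makes exactly $q$ queries whatever answers it receives. Fix an input and the random bits. Read a string $\alpha$ of $q$ answers as a binary number, first answer most significant, and let $\mathrm{out}(\alpha)\in\{0,1\}$ be the resulting output. Call $\alpha$ *supported* if every query that it answers positively is satisfiable. Put
$$\mu=\max\{2\alpha+\mathrm{out}(\alpha)\mid \alpha\text{ is supported}\},\qquad L=2^{q+1}-1.$$
Where a supported string first differs from the true answers, it has a $0$ in place of a $1$. The true answers thus attain the maximum, and the algorithm outputs $\mu\bmod2$. Also $0\le\mu\le L$.

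The condition $\mu\ge\tau$ has a nondeterministic circuit of size polynomial in $T$: guess $\alpha$ and models for its positive answers. Let $\mathcal C$ be the finite family of circuits obtained from these by fixing the random bits and all but one component of the input.

**Claim.** *For all distributions $D_0$ on $X_0$ and $D_1$ on $X_1$, some $C\in\mathcal C$ satisfies $\Pr_{D_0}[C=1]-\Pr_{D_1}[C=1]>1/m$.*

*Proof of Claim.* Suppose not. Draw the first $j$ components from $D_1$ and the others from $D_0$, independently, and let $p_\tau(j)=\Pr[\mu\ge\tau]$. The experiments for $j-1$ and $j$ differ only in component $j$. Averaging over the other components and the random bits gives
$$p_\tau(j)-p_\tau(j-1)\ge-1/m.$$
For each $\tau$, these differences sum to at most $1$, and the negative ones have total absolute value at most $1$. Hence
$$\sum_{j=1}^m|p_\tau(j)-p_\tau(j-1)|\le3.$$
The probability of output $1$ in experiment $j$ is $\sum_{\tau=1}^L(-1)^{\tau+1}p_\tau(j)$. By correctness, it changes by at least $1/3$ at each step. Therefore $m/3\le3L$, contradicting $m\ge18\cdot2^q$. This proves the claim.

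Consider the zero-sum game in which one player chooses $C\in\mathcal C$, the other chooses $(x_0,x_1)\in X_0\times X_1$, and the payoff is $C(x_0)-C(x_1)$. The expected payoff depends only on the marginals of the second player's strategy. By the claim and the minimax theorem, some distribution on $\mathcal C$ satisfies
$$\min_{x_0\in X_0}\mathbb E\,C(x_0)-\max_{x_1\in X_1}\mathbb E\,C(x_1)\ge1/m.$$
By Hoeffding's inequality and a union bound, some sample of $O(m^2s)$ circuits approximates $\mathbb E\,C(x)$ within $1/(3m)$ for all $x\in\{0,1\}^s$. A threshold on the number of accepting sample circuits then separates $X_0$ from $X_1$. The required circuit guesses witnesses for that many of them. ∎

**Theorem 9.** *Fix $0<\varepsilon<1$ and $k$. Let $\sigma=\mathrm{semi}$, or let $\sigma=\mathrm{pref}$ and $k\ge2$. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no polynomial-time algorithm decides $\mathrm{AtMost}^k_\sigma$ or $\mathrm{Exact}^k_\sigma$ with at most $(1-\varepsilon)\log n$ NP queries, even if it is randomized with error $1/3$.*

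*For preferred semantics, this holds under the promise that the framework has exactly two extensions and either $k$ or $k+1$ facets.*

*Proof.* Among CNF formulas padded to length $s$, let $X_0$ contain those with no model and $X_1$ those with exactly one. Let $m$ be even, and let $(\varphi_1,\dots,\varphi_m)$ be a staircase of height $j$. Rename variables so that no two formulas share one. We construct a framework with $O(ms)$ arguments that is a positive instance iff $j$ is even.

*Preferred.* Start with $P_k\sqcup G(\varphi_1)\sqcup\dots\sqcup G(\varphi_m)$, and write $t_i$ for the copy of $t$ in $G(\varphi_i)$. For $1\le i\le m/2$, add an argument $z_i$, self-attacking arguments $u_i,v_i$, and the attacks
$$t_{2i-1}\to u_i\to z_i,\qquad t_{2i}\to v_i\to z_i,\qquad b\to v_i.$$
No new attack enters the initial components. An admissible set thus consists of an admissible set of each component, together with any selection of the $z_i$ that these defend. Defending $z_i$ requires $t_{2i-1}$ and at least one of $t_{2i}$ and $b$.

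By Lemma 6, every $G(\varphi_i)$ has a greatest admissible set, which contains $t_i$ iff $i\le j$. Let $U$ be the union of these sets. The preferred extensions are exactly
$$U\cup\{b\}\cup\{z_i\mid 2i-1\le j\}\quad\text{and}\quad U\cup\{a_1,\dots,a_{k-1}\}\cup\{z_i\mid 2i\le j\}.$$
Hence there are $k+(j\bmod2)$ facets.

*Semi-stable.* With fresh variables $w_i$ and $z_i$, let $\chi$ have the clauses

- $\neg w_i\lor C$ for every $i\le m$ and clause $C$ of $\varphi_i$;
- $w_i\lor\neg x$ for every $i\le m$ and variable $x$ of $\varphi_i$;
- $\neg z_i\lor w_{2i-1}$ and $\neg z_i\lor\neg w_{2i}$ for $i\le m/2$.

Put $W=\{w_1,\dots,w_m\}$. A model of $\chi$ is maximal on $W$ iff its true variables in $W$ are exactly $w_1,\dots,w_j$. This determines the variables of every $\varphi_i$. It also forces every $z_i$ to be false, except that $z_{(j+1)/2}$ is free when $j$ is odd. By Lemma 6, $G(\chi,W)$ has one semi-stable extension for even $j$ and two for odd $j$. Add $P_k$.

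*The collapse.* Set $e=\lceil1/\varepsilon\rceil$ and $m=2s^e$. An algorithm as in the statement computes the parity of $j$ with $q$ queries, where
$$2^q=O\big((ms)^{1-\varepsilon}\big)=O(s^{e-\varepsilon})=o(m).$$
For all large $s$, Lemma 8 gives a nondeterministic circuit of polynomial size that accepts $X_0$ and rejects $X_1$.

Valiant and Vazirani [16] give a randomized polynomial-time map on formulas that preserves unsatisfiability and sends each satisfiable formula to a uniquely satisfiable one with inverse-polynomial probability. By a union bound, for each input length there is a polynomial list of random strings that contains a successful string for every satisfiable input. A formula is then unsatisfiable iff our circuit accepts all its images under this list. Thus $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. ∎

Under the same assumption, these problems lie outside the Boolean hierarchy, whose languages need only constantly many queries. In particular, they do not reduce to the stage problems for any fixed threshold.

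## 4 Growing Thresholds

### 4.1 Limits of the Stage Algorithm

The two-query algorithm for stage semantics takes time $n^{O(2^k)}$. We show that its exponent is unlikely to be made independent of $k$, even with many more queries.

**Theorem 10.** *Suppose there are constants $d$ and $0<\varepsilon<1$ such that, for every $k$, $\mathrm{AtMost}^k_{\rm stag}$ is decidable in time $O(n^d)$ with at most $(1-\varepsilon)\log n$ SAT queries for large $n$. Then there is a constant $D$ such that, for every $r$, the $s$-vertex graphs without an $r$-clique are recognized by nondeterministic circuits of size $O(s^D)$. The hidden factors may depend on $k$ and $r$.*

The conclusion is a nonuniform version of $\mathrm{coW[1]}\subseteq\text{para-NP}$.

*Proof.* Fix $r\ge2$. By taking $r$ copies of the vertex set, it suffices to treat $r$-partite graphs with $s$ vertices per part. Let $X_0$ contain those with no $r$-clique and $X_1$ those with exactly one.

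For a staircase $(H_1,\dots,H_m)$ of height $j$, take as *main arguments* the vertices of all $H_i$, an argument $e_i$ for each odd $i$, and arguments $h_1,\dots,h_r$. Distinct main arguments attack each other, unless they are adjacent vertices of one $H_i$, or are $e_i$ and a vertex of $H_i$. Add self-attacking markers $\pi_1,\dots,\pi_r$ and $y_1,\dots,y_{m+1}$. A vertex in part $a$ of $H_i$ attacks $\pi_a,y_1,\dots,y_i$. The argument $h_a$ attacks all markers except $\pi_a$.

The maximal conflict-free sets are the singletons $\{h_a\}$ and the maximal cliques of the $H_i$, with $e_i$ added for odd $i$. Their ranges contain all main arguments, so only the markers matter:

- The singletons $\{h_a\}$ have incomparable ranges, and they alone cover $y_{m+1}$. They are stage extensions.
- A clique that misses part $a$ lies below $\{h_a\}$.
- An $r$-clique of $H_i$ covers exactly the markers $\pi_1,\dots,\pi_r,y_1,\dots,y_i$.

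So there is exactly one further stage extension if $j\ge1$, given by the $r$-clique of $H_j$, and none if $j=0$. The number of facets is $r$ for $j=0$ and $2r+(j\bmod2)$ otherwise. It is at most $2r$ iff $j$ is even.

The framework has $O(ms)$ arguments. With $m=s^{\lceil1/\varepsilon\rceil}$, Lemma 8 applies as before. It gives nondeterministic circuits of size $O(s^{D'})$ that accept $X_0$ and reject $X_1$, where $D'$ depends only on $d$ and $\varepsilon$.

To remove the promise, process the parts of a graph in turn. Choose $i\in\{1,\dots,\lceil\log s\rceil+1\}$ uniformly. Keep each vertex of the current part independently with probability $2^{-i}$, and delete all edges at the others. Suppose that $x\ge1$ vertices of this part currently lie in $r$-cliques. For $i=\lceil\log x\rceil+1$, exactly one of them is kept with probability
$$x2^{-i}(1-2^{-i})^{x-1}\ge1/8.$$
A graph with an $r$-clique thus ends with exactly one with probability at least $(8\lceil\log s\rceil+8)^{-r}$, which exceeds $1/s$ for large $s$. No clique is ever created. By a union bound, a fixed list of $O(r^2s^3)$ trials contains a success for every graph with an $r$-clique. The conjunction of our circuit over these trials proves the theorem with $D=D'+3$. ∎

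### 4.2 Return to the Second Level

For the rest of this section, let $\sigma\in\{\mathrm{pref},\mathrm{semi},\mathrm{stag}\}$. We adapt the reductions of [8, 9] so that the entire facet count is known.

**Lemma 11.** *From $\Phi=\forall Y\exists Z\,\varphi$, with $\varphi$ in CNF over $v$ variables, one can construct in polynomial time a framework $F_\Phi$ with*
$$f_\sigma(F_\Phi)=2(v+1)+c_\sigma\,[\Phi\text{ is false}],$$
*where $c_{\rm pref}=c_{\rm semi}=1$ and $c_{\rm stag}=2$.*

*Proof.* As in [1], add a fresh universal variable $y_0$ to $Y$ and to every clause. The truth value is unchanged, and every assignment with $y_0$ true is now a model. Let $W$ be the set of all $Y$-literals. Take $G(\varphi,W)$ and delete the attacks from $g$ to $W$.

*Preferred and semi-stable.* As in Lemma 6, the admissible sets are the consistent subsets of $W$ and the sets $\theta\cup\{t\}$ with $\theta\models\varphi$. The preferred extensions are the latter sets and the total $Y$-assignments that extend to no model. Extensions with different $Y$-assignments have incomparable ranges because of the markers. Those with the same $Y$-assignment have equal ranges. So the preferred and semi-stable extensions coincide.

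Every $Y$-assignment occurs in an extension, and every $Z$-assignment occurs together with $y_0$. All $2(v+1)$ literals are therefore facets. The only other argument without a self-attack is $t$, and it is a facet iff $\Phi$ is false.

*Stage.* Add an argument $t'$ with attacks $t'\leftrightarrow t$ and $t'\to C$ for every clause $C$. The maximal conflict-free sets are $\theta\cup\{t\}$ and $\theta\cup\{t'\}$ for total assignments $\theta$. Both ranges miss the markers of $W\setminus\theta$. Beyond these, the first misses exactly the clauses falsified by $\theta$, and the second misses exactly $g$.

Thus $\theta\cup\{t\}$ is stage whenever $\theta$ is a model, and $\theta\cup\{t'\}$ is stage iff $\theta\cap W$ extends to no model. Again all literals are facets. If $\Phi$ is true, every stage extension contains $t$ and omits $t'$. Otherwise both are facets. ∎

**Theorem 12.** *$\mathrm{AtMost}_\sigma$ and $\mathrm{Exact}_\sigma$ are decidable in time $2^{O(k)}n^{O(1)}$ with an NP oracle, and so lie in $\Delta_2^P$ for $k=O(\log n)$.*

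*Let $\kappa(n)=\omega(\log n)$ be nondecreasing and computable in time $n^{O(1)}$. If either problem is in $\Delta_2^P$ for $k\le\kappa(n)$, then formulas $\Phi$ as in Lemma 11 can be evaluated in time $2^{o(v)}|\Phi|^{O(1)}$ with an NP oracle.*

*Proof.* We use standard oracle enumeration. Given a list of extensions, find a candidate that is neither listed nor below a listed one. If there is none, the list is complete. Otherwise, climb along $\prec$ for at most $n$ steps to a new extension. Stop when the list is complete or has $2^k+1$ members. In the first case count the facets. In the second, there are more than $k$.

For the second statement, set $k=2(v+1)$ and add isolated arguments to $F_\Phi$ until $\kappa(n)\ge k$. This creates no facet, and $n\le2^{o(v)}+|\Phi|^{O(1)}$. The instance is positive iff $\Phi$ is true. ∎

Our last result shows that the upper bound of [1] for the exact problem is optimal.

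**Theorem 13.** *$\mathrm{Exact}_\sigma$ is $\mathrm{DP}_2$-complete for $\sigma\in\{\mathrm{pref},\mathrm{semi},\mathrm{stag}\}$, even when $k\le n^\varepsilon$ for any fixed $\varepsilon>0$.*

*Proof.* Membership is shown in [1]. Given two formulas $\Phi,\Psi$ as in Lemma 11, deciding whether $\Phi$ is false and $\Psi$ is true is $\mathrm{DP}_2$-complete. Let them have $v$ and $v'$ variables, and put $M=4(v+1)+2(v'+1)$. Then
$$f_\sigma(F_\Phi\sqcup F_\Phi\sqcup F_\Psi)=M+c_\sigma\big(2\,[\Phi\text{ is false}]+[\Psi\text{ is false}]\big).$$
This equals $k=M+2c_\sigma$ exactly on positive instances. Polynomially many isolated arguments ensure $k\le n^\varepsilon$. ∎

## 5 Conclusion

The second-level bounds of [1] are tight for polynomial thresholds and can be lowered for logarithmic ones. For fixed thresholds they hide real differences between the semantics, unless the polynomial hierarchy collapses. Stage semantics needs at most two NP queries, and semi-stable semantics needs about $\log n$. Preferred semantics jumps from one query to about $\log n$ at $k=2$.

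Two questions remain. For preferred semantics with fixed $k\ge2$, we determined the number of queries up to lower-order terms, but did not prove completeness for a class. We also do not know the optimal number of queries for unbounded thresholds below $\log n$.
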